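# An Asymptotic Reed–Mallett–Brennan Rule for Learning to Decode Arbitrary Codebooks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nearest neighbor decoder for a $d$-dimensional additive noise channel is learned from $n$ noise samples by inverting their sample covariance matrix. The codebook is arbitrary, but fixed before the samples are drawn, and $d\to\infty$ with $d/n$ bounded away from $0$ and $1$. The noise has zero mean and unknown covariance $\Sigma$. After whitening, it is assumed to be an unknown $K$-Lipschitz function of a Gaussian vector, where $K$ is fixed and $n\ge(K^2-1)d$. It is shown that learning costs no more than an additional Gaussian noise of covariance $\frac{d}{n-d}\Sigma$ costs the nearest neighbor decoder that knows $\Sigma$. The comparison holds for the expected error probability, up to an arbitrarily small power back-off and additive term, uniformly in the size and geometry of the codebook. For Gaussian noise the additive term is exponentially small, and the loss relative to maximum likelihood decoding is asymptotically at most the factor $1-d/n$ in signal-to-noise ratio. This extends the Reed–Mallett–Brennan rule from two codewords to all codebooks, including capacity-achieving ones. A converse shows that no learning algorithm has a smaller loss in the worst case over codebooks and noise distributions.

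## I. Introduction

A receiver that does not know the noise distribution can record noise while the transmitter is silent, and use the recording to select a decoder. Weinberger [2] and Tsvieli and Weinberger [1] studied this as a statistical learning problem. A codebook of $m$ points in $\mathbb R^d$ is given, and $n$ noise samples are used to select the precision matrix of a nearest neighbor (NN) decoder. Their excess error bounds, for empirical risk minimization and for a maximum margin rule respectively, scale as $m/\sqrt n$. Since a code of positive rate has exponentially many codewords, these bounds require an exponentially long training phase. Obtaining useful guarantees for such codes is raised as an open problem in [2, Sec. II].

In this paper we consider training phases whose length is proportional to the dimension, and measure the cost of learning in signal-to-noise ratio (SNR).

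### A. Decoder Learning with Two Codewords

For two codewords and Gaussian noise the cost is classical. The decoder is a linear filter, and Reed, Mallett and Brennan [3] showed that replacing the covariance by the sample covariance multiplies its output SNR by a beta random variable with mean close to $1-d/n$. In particular, $2d$ samples cost about $3$ dB. This rule is a standard design principle in array processing.

### B. From Two Codewords to Many

The rule applies to each pair of codewords, and hence to the union bound. However, the union bound is useless near capacity. There, a decoder must get exponentially many dependent comparisons right, all with the same estimated matrix.

Accuracy of the estimate does not settle the question either. Its relative error in operator norm is of order $\sqrt{d/n}$, and an error of this size can cause an SNR loss of the same order (Claim 6). To obtain a loss of order $d/n$, one must use the fact that the estimation error is independent of the codebook.

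### C. Contributions

In Sec. II we define the noise class, which consists of Lipschitz images of Gaussian vectors. It is nonparametric, and allows dependent coordinates and arbitrarily ill-conditioned covariances.

In Sec. III we state the main result, Theorem 2. For large $d$, proportional $n>d$, and $n\ge(K^2-1)d$, the learned decoder performs essentially as well as the NN decoder with the true covariance does under extra Gaussian noise of covariance $\frac d{n-d}\Sigma$. Nothing is assumed on the size, power or minimum distance of the codebook. For Gaussian noise, the benchmark is the maximum likelihood (ML) decoder, and Theorem 3 makes the remainder exponentially small.

In Sec. IV we show that the constant $d/(n-d)$ is asymptotically minimax optimal among all learning algorithms and all decoders. Sec. V lists open problems. The proofs appear in the appendices.

### D. Other Related Work

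NN decoding under non-Gaussian noise was analyzed for random codes in [4]. Guarantees for learned or universal decoders based on random coding appear in [5]–[7]. Here the codebook is given and cannot be randomized.

Our analysis of distant codewords uses Gordon's inequality [8]. Its use to replace an estimation error by an effective Gaussian noise is familiar from regression [9]. Extensions to matrices with independent entries are given in [10], [11], where large and small coefficients are also treated separately. The extension in [12] assumes that the relevant projections of the data are asymptotically normal. Neither assumption holds in our setting.

We use instead the Stein kernel of [13], an interpolation in the spirit of [14], and a low-complexity covering inspired by [15]. The resolvent and martingale computations follow standard random matrix methods [16]. The converse adapts the Bayesian lower bound for least squares; see, e.g., [17].

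## II. Problem Formulation

### A. Notation Conventions

The Euclidean, Frobenius and operator norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. For matrices, $\langle A,B\rangle=\operatorname{Tr}(A^TB)$. The Euclidean distance from a point to a set is $\operatorname{dist}(x,\mathcal D)$.

### B. Channel Model

The channel is $Y=X+Z$. The input $X$ is uniform over a codebook $\mathcal C=\{x_1,\dots,x_m\}\subset\mathbb R^d$. The noise $Z\sim\mu$ is independent of $X$, and has zero mean and covariance $\Sigma\succ0$. The NN decoder with precision matrix $S$ minimizes $(Y-x_j)^TS(Y-x_j)$ over $j$. Its average error probability, with ties counted as errors, is $\boldsymbol p_\mu(S)$.

The learner observes independent samples $Z_1,\dots,Z_n\sim\mu$ and sets
$$\hat S=\Big(\sum_{i=1}^nZ_iZ_i^T\Big)^{-1}.$$
An error is declared if the sum is singular. This rule takes $O(nd^2)$ operations, has no tuning parameter, and does not use the codebook.

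**Definition 1.** The distribution $\mu$ belongs to $\mathcal M_K$ if $\Sigma^{-1/2}Z$ is distributed as $\phi(g)$, where $g$ is a standard Gaussian vector of any finite dimension and $\phi$ is $K$-Lipschitz.

Gaussian distributions have $K=1$, and a centered uniform variable has $K^2=6/\pi$. The class is closed under independent concatenation and surjective linear maps. Thus every nondegenerate linear mixture of independent Gaussian and uniform sources belongs to $\mathcal M_K$ with $K^2<2$. By [18], the class also contains every centered density $e^{-V}$ with $\nabla^2V\succeq K^{-2}\Sigma^{-1}$.

Our benchmark is the *reference channel*
$$Y=X+(1+\eta)\big(Z+\sqrt\alpha\,W\big),$$
where $W\sim\mathcal N(0,\Sigma)$ is independent of $(X,Z)$. We write $\boldsymbol p^*_\mu(\alpha,\eta)$ for the error probability of the NN decoder $\Sigma^{-1}$ on this channel. If $\mu$ is Gaussian, this is the ML error probability under noise covariance $(1+\eta)^2(1+\alpha)\Sigma$.

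## III. Error Probability Bounds

**Theorem 2.** *For every $K\ge1$ and $\eta\in(0,\frac12)$ there is $d_0$ with the following property. Suppose that*
$$d\ge d_0,\qquad \eta\le \frac dn\le1-\eta,\qquad n\ge(K^2-1)d.$$
*Then, for every $\mu\in\mathcal M_K$ and every codebook in $\mathbb R^d$,*
$$\mathbb E\,\boldsymbol p_\mu(\hat S)\le \boldsymbol p_\mu^*\Big(\frac d{n-d},\eta\Big)+\eta .$$

The condition $n\ge(K^2-1)d$ is automatic when $K^2\le2$.

*Proof outline:* Fix the transmitted codeword, and divide the other codewords into distant and nearby competitors.

A distant competitor causes an error only if its residual lies in the image of a certain ball under the matrix of training samples. We show that this image misses every set that is far from a Gaussian vector. The training noise may be far from Gaussian in some directions, but these directions have low complexity, and can be handled one at a time.

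For nearby competitors this argument is too coarse. However, a typical decodable codeword has only $e^{O(r^2)}$ competitors within distance $r$. On a set of this size, a martingale argument shows that the estimation error acts as independent Gaussian noise. Both arguments produce the same variance, $d/(n-d)$.

For Gaussian noise, the guarantee extends to error probabilities far below $1/n$.

**Theorem 3.** *For every $\eta\in(0,\frac12)$ there are $b>0$ and $d_0$ such that the following holds. If $d\ge d_0$, $\eta\le d/n\le1-\eta$ and $\mu=\mathcal N(0,\Sigma)$, then for every codebook*
$$\mathbb E\,\boldsymbol p_\mu(\hat S)\le \boldsymbol p_{\rm ML}\Big(\frac{(1+\eta)^2}{1-d/n}\,\Sigma\Big)+e^{-bd},$$
*where $\boldsymbol p_{\rm ML}(\Sigma')$ is the ML error probability under $\mathcal N(0,\Sigma')$ noise.*

Thus, under Gaussian noise, $2d$ samples asymptotically cost any code at most a factor of two in SNR, and $10d$ samples cost at most $0.46$ dB.

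*Comparison to [1], [2]:* The excess error bounds in these works vanish only when $n\gg m^2$, whereas Theorems 2 and 3 use $n=O(d)$ samples for every $m$. The bounds in [1] also involve the minimum distance and a surrogate loss, neither of which appears here. On the other hand, those works allow more general noise and use no back-off, and [2] compares with the best precision matrix. That matrix is $\Sigma^{-1}$ for Gaussian noise, but may differ from it otherwise.

## IV. Converse Bounds

Let $k<d\le n$. For $B\in\mathbb R^{k\times(d-k)}$, let $\mu_B$ be the distribution of $(V+BU,U)$, where $V\in\mathbb R^k$ and $U\in\mathbb R^{d-k}$ are independent standard Gaussian vectors. Consider a codebook in $\mathbb R^k\times\{0\}$. A decoder that knows $B$ can cancel $BU$, so its ML error probability is $\boldsymbol p_{\rm ML}(I)$ for every $B$.

**Theorem 4.** *For every codebook in $\mathbb R^k\times\{0\}$, and every possibly randomized rule that maps $(Z_1,\dots,Z_n,Y)$ to a codeword,*
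$$\sup_B\ \mathbb P_{\mu_B}[\text{error}]\ge\mathbb E\,\boldsymbol p_{\rm ML}\Big(\Big(1+\frac{\chi^2_{d-k}}{\chi^2_{n-d+k+1}}\Big)I\Big),$$
*where the chi-square variables are independent.*

If $d/n\to\rho$ and $k/d\to\kappa$, the variance on the right tends to $1/(1-(1-\kappa)\rho)$. For small $\kappa$ this approaches the variance in Theorem 3, and the codebook may still have positive rate.

Fix $\rho\in(0,1)$ and let $n=\lceil d/\rho\rceil$. Call $\alpha\ge0$ *achievable for $\mathcal M_K$* if the following holds for all sufficiently small $\eta>0$ and all sufficiently large $d$: every codebook admits a learning rule whose expected error probability is at most $\boldsymbol p^*_\mu(\alpha,\eta)+\eta$ for all $\mu\in\mathcal M_K$.

**Corollary 5.** *If $(K^2-1)\rho\le1$, the smallest achievable $\alpha$ for $\mathcal M_K$ is $\rho/(1-\rho)$.*

Finally, the codebook must be fixed before training. Consider white Gaussian noise and the codebook $\{\sqrt{2\gamma\log d}\,v_i\}_{i=1}^d$, where $\{v_i\}$ is an orthonormal basis. ML decoding is reliable for $\gamma>1$. By Theorem 3, for a fixed basis the learned decoder is reliable for $\gamma>1/(1-\rho)$.

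**Claim 6.** *In this example, let $d/n\to\rho\in(0,1)$ and let $\{v_i\}$ be the eigenvectors of $\hat S$. If $\gamma<(1+\sqrt\rho)^4/(1+\rho)^2$, the expected error probability of $\hat S$ is bounded away from zero.*

For $\rho=0.1$ this is a loss of at least $3.9$ dB, compared with $0.46$ dB. Hence Theorem 3 cannot follow from a bound that holds for all codebooks simultaneously.

## V. Summary and Future Research

For noise in $\mathcal M_K$ and proportional training length $n>d$ with $n\ge(K^2-1)d$, we determined the asymptotic worst-case cost of learning a decoder, relative to the NN decoder that knows the covariance. No codebook costs more than binary signaling does in Gaussian noise.

Several questions remain. We have not made $d_0$ explicit, and we do not know to what extent the condition $n\ge(K^2-1)d$ is necessary. For non-Gaussian noise, it would be interesting to find the sample size at which discriminative rules, such as the one in [1], improve on $\Sigma^{-1}$. An analogous rule for the non-linear channel of [1] is also open.

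## Appendix A: Conventions and Tools

Appendices A–D use the assumptions of Theorem 2. Constants $C$ depend only on $(K,\eta)$, and may change between occurrences. Additional dependence is indicated by a subscript. The notation $o(\cdot)$ refers to $d\to\infty$ with the auxiliary parameters fixed, and is uniform in $n$, $\mu$ and the codebook.

Both decoders are equivariant under invertible linear maps, so we take $\Sigma=I$. Put
$$\rho=d/n,\qquad \tau^2=d/(n-d),\qquad \mathbf Z=[Z_1,\dots,Z_n].$$
Let $Z_0$ be the noise in the data phase, and let $G\sim\mathcal N(0,I_d)$ be independent of everything else.

The *competitors* of $x_j$ are the vectors $\delta=x_k-x_j$ with $k\ne j$. A competitor causes an error of the learned decoder when
$$(\delta-Z_0)^T\hat S(\delta-Z_0)\le Z_0^T\hat SZ_0,\quad\text{equivalently}\quad \delta^T\hat SZ_0\ge\tfrac12\delta^T\hat S\delta. \tag{1}$$
The reference decoder succeeds when
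$$\langle\delta,Z_0+\tau G\rangle<\frac{\|\delta\|^2}{2(1+\eta)}\quad\text{for all competitors }\delta. \tag{2}$$
Let $p_j^*$ be the probability that (2) fails. We also use the identity
$$x^T\hat Sx=\min\{\|u\|^2:\mathbf Zu=x\}. \tag{3}$$

The following known results are needed.

**(T1) Concentration [19], [20].** An $L$-Lipschitz function $f$ of independent copies of $Z$ and $G$ is a $KL$-Lipschitz function of a Gaussian vector. Hence $\mathbb P[f-\mathbb Ef\ge s]\le e^{-s^2/(2K^2L^2)}$. For $k$ such functions, $\max_i|f_i-\mathbb Ef_i|$ has $L^2$ norm at most $CL\sqrt{\log 2k}$. The Poincaré inequality holds with constant $K^2$, and gives $\operatorname{Var}(Z^TBZ)\le4K^2\|B\|_F^2$.

**(T2) Singular values.** The bound $\|\mathbf Z\|_{\rm op}\le C\sqrt n$ holds in $L^2$, and also with probability at least $1-e^{-n}$ [20].

By [21, Th. 1.5], $\mathbb E\lambda_{\min}(\mathbf{ZZ}^T)\ge(1-o(1))(\sqrt n-\sqrt d)^2$ for i.i.d. isotropic columns and $d/n$ bounded away from $0$ and $1$, under two conditions. The squares of the one-dimensional marginals must be uniformly integrable, and $\mathbb P[\|\Pi Z\|^2\ge r+o(r)]$ must tend to zero uniformly over orthogonal projections $\Pi$ of rank $r\to\infty$. Both follow from (T1). The smallest singular value is $1$-Lipschitz, so $\lambda_{\min}(\mathbf{ZZ}^T)\ge n/C$ with probability $1-o(1)$.

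**(T3) Gordon's inequality [8].** Let the matrix $\mathbf G$, the vectors $G,G'$ and the scalar $g_0$ have independent standard Gaussian entries. For finite families of vectors $u_\omega,v_\lambda$ and numbers $c_{\omega\lambda}$,
$$\mathbb E\min_\omega\max_\lambda\big[v_\lambda^T\mathbf Gu_\omega+g_0\|u_\omega\|\|v_\lambda\|+c_{\omega\lambda}\big]\ge\mathbb E\min_\omega\max_\lambda\big[\|u_\omega\|\langle v_\lambda,G\rangle+\|v_\lambda\|\langle u_\omega,G'\rangle+c_{\omega\lambda}\big].$$

**(T4) Dual Sudakov inequality [19].** For a seminorm $N$ on $\mathbb R^d$, the Euclidean unit ball is covered by at most $\exp(C(\mathbb EN(G))^2/\nu^2)$ translates of $\{N\le\nu\}$.

**(T5) Comparison of maxima [22].** Suppose that two Gaussian vectors in $\mathbb R^k$ have equal means, and that the variances of their corresponding coordinate differences differ by at most $v$. Then their expected maxima differ by at most $\sqrt{v\log k}$.

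## Appendix B: Distant Competitors

### A. The Non-Gaussian Directions of the Noise

Write $Z=\phi(g)$ and let $J$ be the Jacobian of $\phi$. With $g'$ an independent copy of $g$, define
$$\bar J(g)=\int_0^1\mathbb E_{g'}J\big(sg+\sqrt{1-s^2}\,g'\big)\,ds,\qquad T=\bar J(g)J(g)^T,\qquad M=T-I.$$
Let $\mathcal H$ be the space of $C^1$ functions $f$ such that $f$ and $\nabla f$ grow at most exponentially. The Gaussian covariance identity gives, as in [13],
$$\mathbb E[Zf(Z)]=\mathbb E[T\nabla f(Z)],\qquad f\in\mathcal H. \tag{4}$$
Taking $f$ linear shows that $\mathbb ET=I$. Also $\|T\|_{\rm op}\le K^2$.

If $\phi=\sum_{k\ge1}\phi_k$ is the Hermite expansion, then $\mathbb E\|\bar J\|_F^2=\sum_kk^{-1}\mathbb E\|\phi_k\|^2\le d$. Thus $\mathbb E\|T\|_F^2\le K^2d$, and
$$\mathbb E\|M\|_F^2\le(K^2-1)d\le n. \tag{5}$$

Set $\|f\|_{\mathcal H}^2=\mathbb Ef(Z)^2+\mathbb E\|\nabla f(Z)\|^2$. The following seminorm measures the non-Gaussianity of the noise in the direction $x$:
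$$N(x)=\sup\big\{\mathbb E[f(Z)\,x^TMy]:\ \|y\|\le1,\ \|f\|_{\mathcal H}\le1\big\}.$$
It satisfies $N(x)\le C\|x\|$, and is much smaller in typical directions.

**Lemma 7.** $\mathbb EN(G)\le Cd^{1/4}$.

*Proof:* Apply (4) to $z\mapsto f(z)(Bz)_a$, take the $a$th coordinate, and sum over $a$. This gives
$$\mathbb E[f(Z)\langle B,M\rangle]=\mathbb E[f(Z)(Z^TBZ-\operatorname{Tr}B)]-\mathbb E[(BZ)^TT\nabla f(Z)].$$
By (T1), the absolute value of the right side is at most $C\|B\|_F\|f\|_{\mathcal H}$.

Let $\{f_k\}$ be orthonormal with dense span in $\mathcal H$, modulo null functions, and put $M_k=\mathbb E[f_k(Z)M]$. Parseval's identity gives
$$\sum_k\langle B,M_k\rangle^2\le C\|B\|_F^2,\qquad\sum_k(x^TM_ky)^2\le\mathbb E(x^TMy)^2.$$
Summing the second bound over $x$ in an orthonormal basis shows that $R:=\sum_kM_k^TM_k\preceq CI$.

Moreover, $N(x)^2=\|\sum_kM_k^Txx^TM_k\|_{\rm op}$. Bounding this by the Frobenius norm,
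$$\mathbb EN(G)^4\le\sum_{k,l}\mathbb E(G^TM_kM_l^TG)^2\le\sum_{k,l}\big(\langle M_k,M_l\rangle^2+2\|M_kM_l^T\|_F^2\big)\le C\operatorname{Tr}R+2\operatorname{Tr}R^2\le Cd.\qquad∎$$

**Lemma 8.** *Let $\nu=d^{-1/8}$. The unit ball can be covered by $\exp(Cd^{3/4})$ cells with the following property. Each cell has a vector $e$, either zero or of unit norm, such that $N((I-ee^T)x)\le C\nu$ throughout the cell.*

*Proof:* By (T4) and Lemma 7, the ball is a union of $\exp(Cd^{3/4})$ compact convex sets of $N$-diameter at most $2\nu$. Take one such set, and let $x_0$ be its point of least Euclidean norm. If $x_0=0$, the whole set is a cell with $e=0$.

Otherwise, put $e=x_0/\|x_0\|$. By convexity, $\langle e,x-x_0\rangle\ge0$ on the set. The points with $\langle e,x-x_0\rangle<\nu$ form a cell, since
$$(I-ee^T)x=(x-x_0)-\langle e,x-x_0\rangle e .$$
The remaining points form a compact convex set whose least norm is at least $\|x_0\|+\nu$. Repeating this step at most $1/\nu+2$ times exhausts the set. ∎

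### B. The Image of a Ball under the Training Matrix

We begin with combinations of samples in which all coefficients are small.

**Lemma 9.** *Fix $L\ge1$, and let $\sigma\in[0,1]$. Let $\mathcal D$ be a nonempty subset of the ball of radius $L\sqrt n$ in $\mathbb R^d$. Let $\mathcal U\subset\mathbb R^n$ be a nonempty set of vectors with $\|u\|=\sigma$ and $\|u\|_\infty\le L/\sqrt n$. Then, uniformly in $\sigma,\mathcal D,\mathcal U$,*
$$\mathbb E\inf_{u\in\mathcal U}\operatorname{dist}(\mathbf Zu,\mathcal D)\ge\mathbb E\operatorname{dist}(\sigma G,\mathcal D)-\sigma\sqrt n-o(\sqrt n).$$

*Proof:* Fix $\epsilon\in(0,1)$. Constants $C'$ may also depend on $(L,\epsilon)$.

*Step 1 – reduction to one cell.* At a cost of $C\epsilon\sqrt n$, replace $\mathcal U$ and $\mathcal D/\sqrt n$ by $\epsilon$-nets, each of size at most $e^{C'n}$. Divide $\mathcal D/(L\sqrt n)$ among the cells of Lemma 8.

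The minimum associated with each cell is $1$-Lipschitz in $\mathbf Z$. By (T1), exchanging the expectation with the minimum over cells costs $Cd^{3/8}=o(\sqrt n)$. Restricting $\mathcal D$ can only increase the right side of the claim. We may therefore assume that, with $P=I-ee^T$,
$$N(Px)\le C'\nu\sqrt n\quad\text{for all }x\in\mathcal D. \tag{6}$$

*Step 2 – smoothing.* Let $\Lambda$ be an $\epsilon$-net of $\{\lambda:\|\lambda\|\le1,\ N(P\lambda)\le\sqrt\nu\}$ that contains $0$ and has size at most $e^{C'n}$. For $\omega=(u,x)\in\mathcal U\times\mathcal D$ and a $d\times n$ matrix $A$, define
$$X_{\omega\lambda}(A)=\langle\lambda,Au-x\rangle,\qquad W_\omega=\sum_{\lambda\in\Lambda}e^{\beta X_{\omega\lambda}},\qquad\Phi(A)=-\frac1\beta\log\sum_\omega W_\omega^{-1}.$$
Choose $\beta=C'\sqrt n$ so that $|\Phi-\min_\omega\max_\lambda X_{\omega\lambda}|\le\epsilon\sqrt n$. Note that $\max_\lambda X_{\omega\lambda}(A)\le\|Au-x\|$.

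*Step 3 – interpolation.* Let $\mathbf G$ be an independent standard Gaussian matrix, and put
$$A(s)=H_s\mathbf Z+\sqrt{1-s}\,P\mathbf G,\qquad H_s=ee^T+\sqrt s\,P.$$
Thus $A(1)=\mathbf Z$, and the component along $e$ never changes. Apply (4) and Gaussian integration by parts to each column. The contribution of the identity in $T=I+M$ cancels the Gaussian term, leaving
$$\frac d{ds}\mathbb E\Phi(A(s))=\frac1{2\sqrt s}\sum_{i=1}^n\mathbb E\big\langle M_i,\;P(\nabla_i^2\Phi)H_s\big\rangle. \tag{7}$$
Here $M_i$ is the copy of $M$ associated with $Z_i$, and $\nabla_i^2$ is the Hessian in column $i$.

Put $p_{\omega\lambda}=e^{\beta X_{\omega\lambda}}/W_\omega$ and $\pi_\omega=W_\omega^{-1}/\sum_{\omega'}W_{\omega'}^{-1}$. Direct differentiation gives
$$\nabla_i^2\Phi=\beta\sum_{\omega,\lambda,\omega',\lambda'}\big(w^{(1)}-2w^{(2)}+w^{(3)}\big)\,u_iu_i'\,\lambda\lambda'^T,$$
where
$$w^{(1)}=\pi_\omega p_{\omega\lambda}\mathbb I\{\omega=\omega',\lambda=\lambda'\},\quad w^{(2)}=\pi_\omega p_{\omega\lambda}p_{\omega\lambda'}\mathbb I\{\omega=\omega'\},\quad w^{(3)}=\pi_\omega p_{\omega\lambda}\pi_{\omega'}p_{\omega'\lambda'}.$$
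Each of these three arrays sums to one.

Condition on $\mathbf G$ and on the other columns, and regard a nonzero entry as a function $w(z)$ of $Z_i=z$. We claim that $\|w\|_{\mathcal H}\le C'w(0)$.

The variables $y_{\omega\lambda}=\beta u_i\langle H_s\lambda,Z_i\rangle$ are sub-Gaussian with parameter $C'$. Define
$$r_\omega=\sum_\lambda p_{\omega\lambda}(0)e^{y_{\omega\lambda}},\qquad r=\sum_\omega\pi_\omega(0)/r_\omega .$$
By Jensen's inequality, each fixed positive or negative integer moment of $r_\omega$ and $r$ is at most $C'$. We have $p_{\omega\lambda}(Z_i)=p_{\omega\lambda}(0)e^{y_{\omega\lambda}}/r_\omega$ and $\pi_\omega(Z_i)=\pi_\omega(0)/(r_\omega r)$. Hölder's inequality therefore bounds the $L^2$ norm of $w$ by $C'w(0)$. Since $\|\nabla\log w\|\le C\beta L/\sqrt n\le C'$, the claim follows.

By the definition of $N$,
$$\big|\mathbb E[w(Z_i)(P\lambda)^TM_iH_s\lambda']\big|\le C'w(0)\sqrt\nu .$$
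We sum over the entries, use $|u_iu_i'|\le L^2/n$, and integrate (7), to obtain
$$|\mathbb E\Phi(A(1))-\mathbb E\Phi(A(0))|\le C'\sqrt{n\nu}=o(\sqrt n).$$

*Step 4 – Gaussian comparison.* Apply (T3) conditionally on $\mathbf Z$, with $v_\lambda=P\lambda$. It shows that $\mathbb E\min_\omega\max_\lambda X_{\omega\lambda}(A(0))$ is at least
$$\mathbb E\min_{u,x}\max_{\lambda}\Big[\langle\lambda,\sigma PG-x\rangle+\big\langle u,\ \langle\lambda,e\rangle\mathbf Z^Te+\|P\lambda\|G'\big\rangle\Big]-1.$$
The second inner product is at least $-\sigma\|[\mathbf Z^Te,G']\|_{\rm op}$. This $n\times2$ matrix has centered i.i.d. rows with covariance at most $I$ and bounded fourth moments. Its expected norm is therefore at most $\sqrt n+C$.

By Lemma 7, with probability $1-o(1)$ we have $N(PG)\le\nu\sqrt n$ and $\|G\|\le2\sqrt n$. On this event, let $y=\sigma PG-x$. If $\|y\|\ge\epsilon\sqrt n$, then (6) gives $N(Py/\|y\|)\le C'\nu\le\sqrt\nu$ for large $d$, so $\Lambda$ contains a point within $\epsilon$ of $y/\|y\|$. Otherwise we use $\lambda=0$. In both cases,
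$$\max_\lambda\langle\lambda,y\rangle\ge\|y\|-(L+2)\epsilon\sqrt n.$$
The complementary event costs $o(\sqrt n)$, and $\mathbb E\|G-PG\|\le1$. This proves the claim up to $CL\epsilon\sqrt n+o(\sqrt n)$, and $\epsilon$ was arbitrary. ∎

We next allow large coefficients. This is the only place where $n\ge(K^2-1)d$ is used.

**Proposition 10.** *For every $b\in(0,1)$ there is $b'>0$, depending only on $(b,K,\eta)$, such that the following holds for large $d$. Suppose that a finite set $\mathcal D$ satisfies $\mathbb E\operatorname{dist}(G,\mathcal D)\ge(1+b)\sqrt n$. Then, with probability at least $1-e^{-b'n}$, no point of $\mathcal D$ equals $\mathbf Zu$ with $\|u\|\le1+b'$.*

*Proof:* By (T2), we may discard the points of $\mathcal D$ with norm above $C\sqrt n$. Assume that some points remain, and let $F=\operatorname{dist}(\cdot,\mathcal D)$. We first show that
$$\mathbb EF(\mathbf Zv+\sigma G)-\sigma\sqrt n\ge\mathbb EF(G)-\sqrt n\qquad\text{whenever }r^2:=\|v\|^2+\sigma^2\le1. \tag{8}$$

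Put $\sigma_s^2=r^2-s\|v\|^2$ and $F_s(x)=\mathbb EF(x+\sigma_sG)$. Then
$$\nabla^2F_s(x)=\sigma_s^{-1}\mathbb E[\nabla F(x+\sigma_sG)G^T],$$
so Bessel's inequality gives $\|\nabla^2F_s\|_F\le1/\sigma_s$. By (4) and (5),
$$\Big|\frac d{ds}\mathbb EF_s(\sqrt s\,\mathbf Zv)\Big|=\frac12\Big|\mathbb E\Big\langle\sum_iv_i^2M_i,\ \nabla^2F_s(\sqrt s\,\mathbf Zv)\Big\rangle\Big|\le\frac{\|v\|^2\sqrt n}{2\sigma_s}.$$
The integral of the right side over $[0,1]$ is $(r-\sigma)\sqrt n$. Since also $\mathbb EF(rG)\ge\mathbb EF(G)-(1-r)\sqrt n$, we obtain (8).

Now fix a small $\epsilon>0$. Write each $u$ in the unit ball as $v+\bar u$, where $v$ retains its $k=\lfloor\epsilon n\rfloor$ largest coordinates in absolute value, indexed by $\mathcal I$. Then $\|\bar u\|_\infty\le(\epsilon n)^{-1/2}$.

Round the coordinates of $v$ toward zero to multiples of $\epsilon/\sqrt k$. Shrink $\bar u$ so that its norm $\sigma$ is rounded down to a multiple of $\epsilon$. This moves $u$ by at most $2\epsilon$, and leaves at most $\exp(C\epsilon\log(1/\epsilon)n)$ triples $(\mathcal I,v,\sigma)$.

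For a fixed triple, let $\Psi$ be the infimum of $F(\mathbf Zv+\mathbf Z\bar u)$ over the admissible $\bar u$. Condition on the columns in $\mathcal I$ and apply Lemma 9 to $\mathcal D-\mathbf Zv$. The event $\|\mathbf Zv\|>C\sqrt n$ contributes $o(\sqrt n)$ by (T2). Together with (8), this gives $\mathbb E\Psi\ge b\sqrt n-o(\sqrt n)$.

Each $\Psi$ is $1$-Lipschitz in $\mathbf Z$. Hence (T1) and (T2) give
$$\mathbb E\min_{\|u\|\le1}F(\mathbf Zu)\ge\big(b-C\sqrt{\epsilon\log(1/\epsilon)}-o(1)\big)\sqrt n\ge\tfrac b2\sqrt n$$
for small $\epsilon$ and large $d$. By (T1), this minimum exceeds $b\sqrt n/4$ except with exponentially small probability. On the event $\|\mathbf Z\|_{\rm op}\le C\sqrt n$, enlarging the radius to $1+b'$ lowers the minimum by at most $Cb'\sqrt n$. A sufficiently small $b'$ completes the proof. ∎

**Lemma 11.** *For every $\epsilon\in(0,1)$ there is $b_0>0$ such that the following holds for large $d$. If $1-p_j^*\ge e^{-b_0n}$, then the probability that some competitor with $\|\delta\|>\epsilon\sqrt n$ satisfies (1) is at most*
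$$e^{-b_0n}+\mathbb P[Z_0^T\hat SZ_0>\tau^2+b_0].$$

*Proof:* Put $\tilde Z=Z_0+\tau G$. Then $\mathbb E\|\tilde Z\|^2=(1+\tau^2)d=\tau^2n$. On the event (2), each of the competitors in question satisfies
$$\|\tilde Z-\delta\|^2\ge\|\tilde Z\|^2+\frac\eta{1+\eta}\epsilon^2n.$$
Let $f=\min_\delta\|\tilde Z-\delta\|/\tau$, with the minimum taken over these competitors. The norm $\|\tilde Z\|$ concentrates by (T1). Hence there is $b=b(\epsilon,\eta)>0$ such that $f\ge(1+3b)\sqrt n$ with probability at least $\frac12e^{-b_0n}$, provided $b_0$ is small.

Since $f$ is $C$-Lipschitz, (T1) gives $\mathbb Ef\ge(1+2b)\sqrt n$ after decreasing $b_0$. A second application gives $\mathbb E[f\mid Z_0]\ge(1+b)\sqrt n$, except with exponentially small probability.

Conditionally on such a $Z_0$, apply Proposition 10 to the points $(\delta-Z_0)/\tau$. By (3), the left side of the first inequality in (1) then exceeds $\tau^2(1+b')^2$ for all these competitors, except with probability $e^{-b'n}$. Decreasing $b_0$ once more gives the claim. ∎

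## Appendix C: Nearby Competitors

Let $\theta=\eta/4$, and call an index $j$ *good* if $1-p_j^*\ge\theta$. Let $m_j(r)$ be the number of competitors of $x_j$ with norm at most $r$.

**Lemma 12.** *All good indices, except at most $\theta m$ of them, satisfy $m_j(r)\le e^{Cr^2}$ for all $r\ge1$.*

*Proof:* Let $\mathbb P_x$ be the output distribution of the reference channel for input $x$, and let $\mathcal V_j$ be the disjoint decision regions. Suppose that $j$ is good and $\|x_j-x\|\le r$. A Gaussian change of measure and the Cauchy–Schwarz inequality give
$$\theta^2\le\mathbb P_{x_j}[\mathcal V_j]^2\le e^{r^2/\tau^2}\,\mathbb P_x[\mathcal V_j].$$
Hence any ball of radius $r$ contains at most $\theta^{-2}e^{r^2/\tau^2}$ good codewords. Counting pairs gives
$$\sum_{j\text{ good}}m_j(r)\le m\,\theta^{-2}e^{r^2/\tau^2}.$$
Thus at most $2^{-k-1}\theta m$ good indices have $m_j(2^k)>2^{k+1}\theta^{-3}e^{4^k/\tau^2}$. Sum over $k\ge0$, and round $r$ up to a power of two. ∎

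Scaling does not affect the decoder, so we work with $S=(n-d)\hat S$. For $t>0$, let
$$Q=Q(t)=(\mathbf{ZZ}^T/n+tI)^{-1},\qquad S_t=(1-\rho)Q(t).$$
Define $\Delta$ by the decomposition
$$S=I+(S_t-\mathbb ES_t)+\Delta. \tag{9}$$
The regularization $t$ is used only in the analysis.

**Lemma 13.** *Fix $t\in(0,1)$.*

1. *The map $\mathbf Z\mapsto Q$ is $C_t/\sqrt n$-Lipschitz from the Frobenius norm to the operator norm.*
2. *$\|\Delta\|_{\rm op}\le Ct$ with probability $1-o(1)$.*
3. *$\|\mathbb E(S_t-\mathbb ES_t)^2-\tau^2I\|_{\rm op}\le Ct+o(1)$.*

*Consequently, $x^TSx\to1$ in probability, uniformly over deterministic unit vectors $x$.*

*Proof:* The first part follows by differentiating $Q$, using $\|Q\|_{\rm op}\le1/t$ and $\|\mathbf Z^TQ\|_{\rm op}\le\sqrt{n/t}$.

Let $Q_i$ be $Q$ with the $i$th sample omitted, and let $\kappa_i=Z_i^TQ_iZ_i/n$. The Sherman–Morrison formula gives
$$Q=Q_i-\frac{Q_iZ_iZ_i^TQ_i}{n(1+\kappa_i)}. \tag{10}$$
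Thus $\|\mathbb EQ-\mathbb EQ_1\|_{\rm op}\le C_t/n$. By (T1) and the first part, $\operatorname{Var}\kappa_1\le C_t/n$. With $\kappa=\mathbb E\kappa_1$, testing against unit vectors and using Cauchy–Schwarz gives, in operator norm,
$$I-t\,\mathbb EQ=\mathbb E\frac{Q_1Z_1Z_1^T}{1+\kappa_1}=\frac{\mathbb EQ}{1+\kappa}+o(1).$$

Also $\kappa=n^{-1}\operatorname{Tr}\mathbb EQ+o(1)$. It follows that $\mathbb EQ=q(t)I+o(1)$, where $q(t)>0$ solves
$$tq+\frac q{1+\rho q}=1.$$
Here we used that the left side increases in $q$ with slope at least $t$. Implicit differentiation gives $q(0)=(1-\rho)^{-1}$, $q'(0)=-(1-\rho)^{-3}$, and $|q''|\le C$ on $[0,2]$.

Hence $\|\mathbb ES_t-I\|_{\rm op}\le Ct+o(1)$. By (T2), $\|S-S_t\|_{\rm op}\le Ct$ with probability $1-o(1)$. This proves the second part.

For the third part, take expectations in
$$\frac{Q(t)-Q(2t)}t\preceq Q(t)^2\preceq\frac{Q(t/2)-Q(t)}{t/2}.$$
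This gives $\mathbb ES_t^2=(1-\rho)^{-1}I+O(t)+o(1)$, and $(1-\rho)^{-1}-1=\tau^2$. The last assertion follows from (9) and (T1), since $t$ is arbitrary. ∎

The next lemma shows that the fluctuation of the learned matrix acts as Gaussian noise.

**Lemma 14.** *Fix $t\in(0,1)$ and let $\xi=(S_t-\mathbb ES_t)Z_0$.*

1. *Let $1\le r\le\sqrt n/C_t$. Let $\mathcal B$ consist of at most $e^{Cr^2}$ vectors of norm at most $r$. For any numbers $c_\delta$,*
$$\mathbb E\max_{\delta\in\mathcal B}[\langle\delta,Z_0+\xi\rangle+c_\delta]\le\mathbb E\max_{\delta\in\mathcal B}[\langle\delta,Z_0+\tau G\rangle+c_\delta]+r^2\big(C\sqrt t+C_t(r/\sqrt n)^{1/3}+o(1)\big).$$
2. *Fix $k$ and a bounded $f:\mathbb R^k\to\mathbb R$ with three bounded derivatives. Uniformly over unit vectors $y_l$ and numbers $c_l$,*
$$\big|\mathbb Ef\big((\langle y_l,Z_0+\xi\rangle+c_l)_{l\le k}\big)-\mathbb Ef\big((\langle y_l,Z_0+\tau G\rangle+c_l)_{l\le k}\big)\big|\le C_{f}\,t+o(1).$$

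*Proof:* The event $\|Z_0\|>2\sqrt n$ has exponentially small probability, and contributes negligibly to both statements. Condition on $Z_0=z$ with $\|z\|\le2\sqrt n$.

*Step 1 – martingale increments.* Let $\mathbb E_i$ denote expectation given $Z_1,\dots,Z_i$. Then $\xi=\sum_iD_i$, where $D_i=(\mathbb E_i-\mathbb E_{i-1})S_tz$. By (10),
$$\langle x,D_i\rangle=-(1-\rho)(\mathbb E_i-\mathbb E_{i-1})\frac{(x^TQ_iZ_i)(Z_i^TQ_iz)}{n(1+\kappa_i)}.$$
Given the other samples, the numerator is a product of two sub-Gaussian variables. Therefore, given $Z_1,\dots,Z_{i-1}$, the variable $\langle x,D_i\rangle$ has sub-exponential norm at most $C_t\|x\|/\sqrt n$.

Let $v_i(x)=\mathbb E_{i-1}\langle x,D_i\rangle^2$. Changing the first $i-1$ samples by $h$ in Frobenius norm changes $Q_i$ by at most $C_th/\sqrt n$ in operator norm. The displayed fraction then changes by at most $C_t\|x\|h/n$ in $L^2(Z_i)$. Conditional expectation contracts $L^2$, so $\sqrt{v_i(x)}$ is $C_t\|x\|/n$-Lipschitz.

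Since $\sqrt{v_i(x)}\le C_t\|x\|/\sqrt n$, the function $v_i(x)$ is $C_t\|x\|^2n^{-3/2}$-Lipschitz. By (T1),
$$\mathbb E\max_{x\in\mathcal B-\mathcal B}|v_i(x)-\mathbb Ev_i(x)|\le C_tr^3n^{-3/2}. \tag{11}$$

*Step 2 – Gaussian replacement.* Let $G_i$ be independent centered Gaussian vectors with covariances $\mathbb ED_iD_i^T$. Put $\beta=(\sqrt n/r)^{1/3}$ and
$$\Phi(y)=\frac1\beta\log\sum_{\delta\in\mathcal B}e^{\beta(\langle\delta,z+y\rangle+c_\delta)}.$$
This function is within $Cr^2/\beta$ of the corresponding maximum.

Replace $D_i$ by $G_i$ one at a time, expanding $\Phi$ around $\sum_{l<i}D_l+\sum_{l>i}G_l$. Let $p_\delta$ be the normalized exponential weights at that point. The first-order terms have zero mean. The Hessian is
$$\frac\beta2\sum_{\delta,\delta'}p_\delta p_{\delta'}(\delta-\delta')(\delta-\delta')^T,$$
so (11) bounds the difference of the second-order terms by $C_t\beta r^3n^{-3/2}$.

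Let $\bar\delta=\sum_\delta p_\delta\delta$. Along an increment $D$, Jensen's inequality bounds the weights by $p_\delta e^{\beta|\langle\delta-\bar\delta,D\rangle|}$. The third derivative along the increment is therefore at most
$$8\beta^2\sum_\delta p_\delta|\langle\delta,D\rangle|^3e^{\beta|\langle\delta-\bar\delta,D\rangle|}$$
in absolute value. The restriction on $r$ makes $\beta r/\sqrt n$ small. By Step 1, the expectation of this bound is at most $C_t\beta^2r^3n^{-3/2}$, for both $D_i$ and $G_i$.

Summing over $i$, the replacement of $\xi$ by $\sum_iG_i$ changes the expected maximum by at most
$$Cr^2/\beta+C_t\beta^2r^3/\sqrt n\le C_tr^2(r/\sqrt n)^{1/3}.$$

*Step 3 – the covariance.* The variance of $\langle x,\sum_iG_i\rangle$ is $V_x(z)=\operatorname{Var}(x^TS_tz)$. Its square root is a seminorm in $z$, bounded by $C_t\|x\|\|z\|/\sqrt n$. It is therefore $C_t\|x\|/\sqrt n$-Lipschitz. By isotropy,
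$$\mathbb EV_x(Z_0)=x^T\,\mathbb E(S_t-\mathbb ES_t)^2\,x.$$
Lemma 13 and (T1) now give
$$\mathbb E\max_{x\in\mathcal B-\mathcal B}\big|V_x(Z_0)-\tau^2\|x\|^2\big|\le r^2\big(Ct+C_tr/\sqrt n+o(1)\big).$$
Applying (T5) conditionally on $Z_0$, and then Jensen's inequality, proves the first statement.

For the second statement, use $f$ in place of $\Phi$. Step 1 and polarization bound each replacement error by $C_{f,t}n^{-3/2}$. By Step 3 and polarization, each entry of the resulting $k\times k$ covariance differs from $\tau^2\langle y_l,y_{l'}\rangle$ by at most $Ct+o(1)$ in mean. Interpolating between the two Gaussian vectors completes the proof. ∎

## Appendix D: Proofs for Section III

### A. Proof of Theorem 2

Fix a good index $j$ that satisfies the conclusion of Lemma 12. By (T2), $\hat S$ exists with probability $1-o(1)$. We divide the competitors into three ranges, using constants $r_0$ and $\epsilon$ chosen in the first step.

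*Step 1 – intermediate competitors.* Consider the nonempty shells $\mathcal B_r=\{\delta:r/2<\|\delta\|\le r\}$, where $r=2^kr_0\le2\epsilon\sqrt n$ and $k\ge1$. These cover all competitors with $r_0<\|\delta\|\le\epsilon\sqrt n$.

On the event (2),
$$\max_{\delta\in\mathcal B_r}\big[\langle\delta,Z_0+\tau G\rangle-\tfrac12\|\delta\|^2\big]\le-\eta r^2/12.$$
This maximum is $Cr$-Lipschitz, and (2) has probability at least $\theta$. By (T1), its mean is at most $-\eta r^2/12+Cr$.

Work on the event $\|\Delta\|_{\rm op}\le Ct$. By (1) and (9), an error caused by $\mathcal B_r$ implies $\Xi_1+\Xi_2+\Xi_3+Ctr^2\ge0$, where
$$\Xi_1=\max_{\mathcal B_r}\big[\langle\delta,Z_0+\xi\rangle-\tfrac12\|\delta\|^2\big],\quad\Xi_2=\max_{\mathcal B_r}\langle\delta,\Delta Z_0\rangle,\quad\Xi_3=\max_{\mathcal B_r}|\delta^T(S_t-\mathbb ES_t)\delta|.$$
Lemmas 13 and 14, together with (T1), give
$$\mathbb E\Xi_1\le r^2\big(-\eta/12+C/r_0+C\sqrt t+C_t\epsilon^{1/3}+o(1)\big),$$
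$$\mathbb E[\Xi_2\mid\mathbf Z]\le Ctr^2,\qquad\mathbb E\Xi_3\le C_t\epsilon r^2.$$
The corresponding variances are at most $C_tr^2$ by the Poincaré inequality. For $\Xi_1$, this uses that its local Lipschitz constant is at most $C_tr(1+\|Z_0\|/\sqrt n)$.

Choose $t$ small, and then $\epsilon$ small and $r_0$ large, all depending only on $(K,\eta)$. We can thus ensure that the three means and $Ctr^2$ sum to at most $-\eta r^2/24$ for large $d$. Chebyshev's inequality bounds the error probability of the shell by $C_t/r^2$. After increasing $r_0$, the sum over all shells is at most $\theta$. Including the event that $\|\Delta\|_{\rm op}>Ct$, this range contributes at most $\theta+o(1)$.

*Step 2 – distant competitors.* By Lemma 13 and the concentration of $\|Z_0\|$, we have $Z_0^T\hat SZ_0-\tau^2\to0$ in probability. By Lemma 11, the competitors with $\|\delta\|>\epsilon\sqrt n$ contribute $o(1)$.

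*Step 3 – the closest competitors.* There are $k\le e^{Cr_0^2}$ competitors with $\|\delta\|\le r_0$. Write $y_\delta=\delta/\|\delta\|$. By Lemma 13, all of them satisfy $y_\delta^TSy_\delta\ge1/(1+\eta)$ with probability $1-o(1)$. An error caused by one of them then implies
$$\max_\delta\Big[\langle y_\delta,SZ_0\rangle-\frac{\|\delta\|}{2(1+\eta)}\Big]\ge0. \tag{12}$$

Take $h>0$, and a function $f$ with three bounded derivatives that lies between the indicators of $\{\max\ge0\}$ and $\{\max\ge-h\}$. Use (9) with a new parameter $t'$. Removing $\Delta Z_0$ changes the expectation of $f$ by at most $C_ft'+o(1)$. By Lemma 14, replacing $\xi$ by $\tau G$ does the same. Since $t'$ is arbitrary, the total change is $o(1)$.

Each variable $\langle y_\delta,Z_0+\tau G\rangle$ has density at most $1/\tau$. Comparing with (2), the probability of (12) is at most $p_j^*+kh/\tau+o(1)$. Choose $h$ so that $kh/\tau\le\theta$.

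The three steps bound the error probability of $j$ by $p_j^*+2\theta+o(1)$. For an index that is not good, the bound $p_j^*+\theta$ is trivial. The exceptional indices of Lemma 12 add at most $\theta$ to the average. The total excess is at most $3\theta+o(1)\le\eta$ for large $d$. ∎

### B. Proof of Theorem 3

Put $\theta=\eta/4$, and choose a small $\epsilon=\epsilon(\eta)$ as specified below. Let $b_1=\min\{b_0,\epsilon^2/2\}$, with $b_0$ from Lemma 11. We may assume that $1-p_j^*\ge e^{-b_1n}$, since otherwise the required bound for $j$ is trivial.

Rotational invariance and the block inversion formula give the standard identities
$$Z_0^T\hat SZ_0\sim\frac{\chi_d^2}{\chi^2_{n-d+1}},\qquad\|\hat SZ_0\|^2\sim\frac{\chi_d^2}{(\chi^2_{n-d+1})^2}\Big(1+\frac{\chi^2_{d-1}}{\chi^2_{n-d+2}}\Big). \tag{13}$$
By the first identity and Lemma 11, the competitors with $\|\delta\|>\epsilon\sqrt n$ contribute an exponentially small amount.

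Let $\mathcal T$ be the set of unit directions of the remaining competitors. Since $Z_0+\tau G\sim\mathcal N(0,I/(1-\rho))$, the assumption on $p_j^*$ gives
$$\mathbb P\Big[\max_{y\in\mathcal T}\langle y,G\rangle\le\epsilon\sqrt n\Big]\ge e^{-b_1n}.$$
By (T1), this maximum is at most $3\epsilon\sqrt n$ with probability $1-o(1)$.

Put $a^2=(n-d)/(1-\theta)$. With probability $1-o(1)$,
$$\min_{y\in\mathcal T}\|G-ay\|^2\ge d+\frac{n-d}{1-\theta}-C\epsilon n-o(n)\ge\big(1+\tfrac12\theta\eta\big)n,$$
provided $\epsilon$ is small. Apply Proposition 10 to $a\mathcal T$ and use (3). Except with exponentially small probability, $y^TSy\ge1-\theta$ for all $y\in\mathcal T$.

The direction of $SZ_0$ is uniform. Multiplying it by an independent $\chi_d$ variable produces a standard Gaussian vector $\tilde G$, and $SZ_0=R\tilde G$ for a scalar $R>0$. By (13), $R\le(1+\theta)/\sqrt{1-\rho}$ except with exponentially small probability.

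Outside these exceptional events, an error caused by a remaining competitor implies
$$\frac{1+\eta}{\sqrt{1-\rho}}\,\langle\delta,\tilde G\rangle\ge\tfrac12\|\delta\|^2,$$
because $(1+\theta)/(1-\theta)\le1+\eta$. The probability that some competitor satisfies this inequality is at most $p_j^*$. Averaging over $j$ completes the proof. ∎

## Appendix E: Proofs for Section IV

*Proof of Theorem 4:* Give $B$ independent $\mathcal N(0,s)$ entries. Write $Z_i=(V_i+BU_i,U_i)$ for $0\le i\le n$. The last $d-k$ coordinates of $Y$ reveal $U_0$.

Given the training samples and $U_0$, the message is still uniform and independent of $B$. The rows of $B$ are independent Gaussian vectors with covariance $(I/s+\sum_{i=1}^nU_iU_i^T)^{-1}$. Hence the first $k$ coordinates of $Y$ equal the codeword, plus a known vector, plus white Gaussian noise of variance
$$1+\ell_s,\qquad\ell_s=U_0^T\Big(I/s+\sum_{i=1}^nU_iU_i^T\Big)^{-1}U_0.$$
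Every rule therefore has Bayes error probability at least $\mathbb E\,\boldsymbol p_{\rm ML}((1+\ell_s)I)$.

As $s\to\infty$, $\ell_s$ converges to a variable distributed as $\chi^2_{d-k}/\chi^2_{n-d+k+1}$. The ML error probability is bounded and continuous in the variance, so the result follows. ∎

*Proof of Corollary 5:* We have $d/(n-d)=\rho/(1-\rho)+O(1/d)$. The Gaussian noises of the two corresponding reference channels thus differ by $O(d^{-1/2})$ in total variation. Hence Theorem 2 shows that $\rho/(1-\rho)$ is achievable.

Conversely, let $\alpha$ be achievable, and take the codebook $\{\pm(1,0,\dots,0)\}$. Its ML error probability $p(s)$ at noise variance $s$ is continuous, strictly increasing, and independent of $d$. With $k=1$, every $\mu_B$ belongs to $\mathcal M_K$, and
$$\boldsymbol p^*_{\mu_B}(\alpha,\eta)=p\big((1+\eta)^2(1+\alpha)\big).$$
Apply Theorem 4, and let $d\to\infty$ and then $\eta\to0$. This gives $p(1/(1-\rho))\le p(1+\alpha)$, so $\alpha\ge\rho/(1-\rho)$. ∎

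*Proof of Claim 6:* Let $s_i$ be the eigenvalues of $n\hat S$, and put $\mathcal E=2\gamma\log d$. The decoder maximizes the score
$$s_i\big(\sqrt{\mathcal E}\langle v_i,Y\rangle-\mathcal E/2\big).$$
The transmitted index $j$ has score $s_j\mathcal E(\frac12+o(1))$ in probability. Among any $\Omega(d)$ other indices selected from the training data, some index $i$ has score $s_i\mathcal E(\gamma^{-1/2}-\frac12+o(1))$ with probability tending to one.

By the Marchenko–Pastur law [16], a positive fraction of the $s_i$ lie in any fixed neighborhood of each of the points $(1\pm\sqrt\rho)^{-2}$. Thus a positive fraction of the messages are decoded incorrectly whenever
$$\frac1{2(1+\sqrt\rho)^2}<\frac{\gamma^{-1/2}-\frac12}{(1-\sqrt\rho)^2}.$$
This is equivalent to the stated condition. ∎

## References

[1] A. Tsvieli and N. Weinberger, "Learning maximum margin channel decoders," arXiv:2203.06615, 2022.

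[2] N. Weinberger, "Generalization bounds and algorithms for learning to communicate over additive noise channels," arXiv:2111.08253, 2021.

[3] I. S. Reed, J. D. Mallett, and L. E. Brennan, "Rapid convergence rate in adaptive arrays," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 10, no. 6, 1974.

[4] A. Lapidoth, "Nearest neighbor decoding for additive non-Gaussian noise channels," *IEEE Trans. Inf. Theory*, vol. 42, no. 5, 1996.

[5] N. I. Bernardo, J. Zhu, and J. Evans, "Learning channel codes from data: Performance guarantees in the finite blocklength regime," arXiv:2304.10033, 2023.

[6] J. Liu, W. Zhang, and H. V. Poor, "PAC learnability for reliable communication over discrete memoryless channels," arXiv:2401.13202, 2024.

[7] N. Elkayam and M. Feder, "Universal decoding for Gaussian MIMO-ISI: Spherical ensembles and symmetric neighborhoods," arXiv:2611.09383, 2026.

[8] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1317, 1988.

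[9] C. Thrampoulidis, S. Oymak, and B. Hassibi, "Regularized linear regression: A precise analysis of the estimation error," in *Proc. COLT*, 2015.

[10] S. Oymak and J. A. Tropp, "Universality laws for randomized dimension reduction, with applications," *Inf. Inference*, vol. 7, 2018.

[11] Q. Han and Y. Shen, "Universality of regularized regression estimators in high dimensions," *Ann. Statist.*, vol. 51, 2023.

[12] A. Montanari and B. Saeed, "Universality of empirical risk minimization," in *Proc. COLT*, 2022.

[13] S. Chatterjee, "Fluctuations of eigenvalues and second order Poincaré inequalities," *Probab. Theory Related Fields*, vol. 143, 2009.

[14] M. Ledoux, I. Nourdin, and G. Peccati, "Stein's method, logarithmic Sobolev and transport inequalities," *Geom. Funct. Anal.*, vol. 25, 2015.

[15] R. Eldan, "Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations," *Geom. Funct. Anal.*, vol. 28, 2018.

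[16] Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer, 2010.

[17] J. Mourtada, "Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices," *Ann. Statist.*, vol. 50, 2022.

[18] L. A. Caffarelli, "Monotonicity properties of optimal transportation and the FKG and related inequalities," *Comm. Math. Phys.*, vol. 214, 2000.

[19] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[20] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[21] D. Chafaï and K. Tikhomirov, "On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence," arXiv:1509.02231, 2015.

[22] S. Chatterjee, "An error bound in the Sudakov–Fernique inequality," arXiv:math/0510424, 2005.
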